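# When does the overall effect of biotic interactions have the right sign?

Claude

*Autonomous unpublished manuscript*

**Open Research statement:** No data or simulations are used. All proofs are in Appendix S1.

## Abstract

Two competitors can be positively associated, so co-occurrence is a poor guide to any single interaction. The ELGRIN model of Ohlmann et al. (2021) pools all the links of a known metanetwork into one overall effect. In their colonisation–extinction simulations, this effect had the sign of the simulated interactions. Here, we ask when that agreement is guaranteed.

For mutualism it always is. For competition, we prove that it holds for all dynamics exactly when the metanetwork is bipartite. It holds for all pairwise Gibbs distributions exactly when the metanetwork satisfies an explicit condition on its cuts. When the relevant condition fails, competition alone can produce an arbitrarily large positive effect.

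We then study the dynamics of Ohlmann et al., in continuous time and with a variable interaction strength. Below an absolute constant, the sign is right on every metanetwork, whatever the species' colonisation and extinction rates. At every sufficiently large strength, it can be wrong on a complete bipartite network with one additional link.

## Introduction

Whether competition can be read from species co-occurrences is an old question (Schluter, 1984; Hastings, 1987). For a single pair of species, the answer is largely negative (Cazelles et al., 2016; Blanchet et al., 2020). For instance, two competitors may occur together because both avoid a third (D. J. Harris, 2016).

Ohlmann et al. (2021) responded by taking the network of interactions as known and estimating only their overall effect. Their model, ELGRIN, is a static Markov random field. On communities simulated from a colonisation–extinction process, it returned mostly negative parameters under competition and mostly positive ones under mutualism. This suggests a general principle: indirect effects may reverse the sign on some links, but not over the whole network.

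Existing theory covers only part of that principle. Mutualistic dynamics have positively correlated stationary laws (T. E. Harris, 1977). The same argument applies to systems that become mutualistic when some variables are reversed (see Anderson, 2026, for a recent use). The inequality of Ding et al. (2021) allows arbitrary external fields, but again requires positive interactions. Competition on a network with odd cycles falls outside these results. Ecologists also know that summed covariances of abundances can be positive under environmental forcing (Loreau and de Mazancourt, 2008). Our environment is constant, and only known links enter the sum.

In this article, we characterise the networks on which the principle holds, first for arbitrary dynamics and then for pairwise Gibbs distributions. We next show that, for the dynamics of Ohlmann et al., it is true under weak competition and false under strong competition. The positive result is a correlation inequality for a process that need be neither reversible nor monotone.

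## Material and methods

### Species dynamics and potential interactions

The metanetwork $G=(V,E)$ is a connected simple graph on $N\ge2$ species, with degrees $d_i$ and maximum degree $\Delta$. A community is a vector $x\in\{0,1\}^V$. The number of neighbours of $i$ that are present is $n_i=\sum_{j\sim i}x_j$.

In continuous time, species $i$ colonises a site at rate $c_i(x)>0$ and is lost at rate $\ell_i(x)>0$. Both rates depend only on the neighbours of $i$. We observe the stationary law $\pi$.

The dynamics is *competitive* if, as functions of each neighbour's presence, $c_i$ is nonincreasing, $\ell_i$ is nondecreasing and $c_i/\ell_i$ is strictly decreasing. It is *mutualistic* if these monotonicities are reversed.

**Pairwise Gibbs distributions.** If $\log(c_i/\ell_i)=h_i+\sum_{j\sim i}J_{ij}x_j$ with $J_{ij}=J_{ji}<0$, then
$$\pi(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{ij\in E}J_{ij}x_ix_j\Big).\tag{1}$$
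This is ELGRIN with a separate competition strength on each link.

**The colonisation–extinction model.** For arbitrary baselines $c_i^0,\ell_i^0>0$, let
$$c_i(x)=c_i^0e^{-\theta n_i/d_i},\qquad \ell_i(x)=\ell_i^0e^{\theta n_i/d_i}.\tag{2}$$
Ohlmann et al. simulate a discrete-time version, with a common extinction baseline and $\theta=1$ for competition. A synchronous chain with transition probabilities $\delta c_i$ and $\delta\ell_i$ has a stationary law that tends to $\pi$ as $\delta\to0$. For a given network and given rates, the signs found below therefore persist for small time steps.

### The overall effect measured by ELGRIN

At one site, ELGRIN can be written as
$$Q_{\alpha,\beta}(x)\propto\exp\Big(\sum_i\alpha_ix_i+\beta\sum_{ij\in E}x_ix_j\Big),\qquad\beta=\beta_{\text{co-pres}}+\beta_{\text{co-abs}}.$$
The sum $\beta$ is identifiable without any convention (Ohlmann et al., 2021, Proposition 1).

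We consider sites that share an environment, so that the $\alpha_i$ are free and no error comes from a misspecified niche. The *overall effect* $\beta^*$ is the value of $\beta$ at the maximum of either
$$\mathbb E_\pi\log Q_{\alpha,\beta}(X)\qquad\text{or}\qquad\tfrac12\sum_i\mathbb E_\pi\log Q_{\alpha,\beta}(X_i\mid X_{-i}).\tag{3}$$
The second criterion is the pseudo-likelihood that ELGRIN uses under perfect detection. Each version of $\beta^*$ is the limit of the corresponding estimate when many sites are pooled (White, 1982). All our results hold for both.

The sign of $\beta^*$ is that of the total covariance along the links (Appendix S1: Proposition 1),
$$T=\sum_{ij\in E}\operatorname{Cov}_\pi(X_i,X_j).$$

## Results

### Arbitrary dynamics

Mutualism gives $\beta^*>0$ on every network, and competition gives $\beta^*<0$ on every bipartite network. These two facts are essentially Harris's theorem. We prove the converse of the second: on every other network, some competitive dynamics makes $\beta^*$ as large as we wish (Proposition 2).

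The mechanism is a brief invasion whose consequences outlast it. The invader is so rarely present that it adds almost nothing to $T$, yet it synchronises two slower competitors.

### Pairwise Gibbs distributions

Consider two disjoint groups of species whose union is connected by the links running between the groups. We call this split *inverted* if there are more links within the groups than between them.

All distributions (1) on $G$ give $\beta^*<0$ if and only if $G$ has no inverted split. Otherwise $\beta^*$ is again unbounded above (Proposition 3).

There is no inverted split if $G$ is bipartite, or if any $s\ge1$ species share at most $2(s-1)$ links. There is one as soon as the $d$ competitors of some species share more than $d$ links, as happens with five mutual competitors. Such networks are ordinary. In the VirtualCom competition network of Ohlmann et al., a mid-gradient species has on average 12 competitors, which share about 25 links.

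Little variation in strength is needed. The smallest ratio between strengths that permits a reversal on some network of maximum degree $\Delta$ is $1+\Theta(1/\Delta)$ (Proposition 4).

### The colonisation–extinction model

In model (2), each species responds equally to all its competitors, so neither construction above applies. On a $d$-regular network the model is reversible and $\beta^*=-2\theta/d$. On irregular networks it is not reversible.

For $0<\theta\le1/10$, we prove that $\beta^*<0$ on every network and for all baselines (Proposition 5). The constant is uniform in the number of species, their degrees, their rarity and their time scales.

For every sufficiently large $\theta$, the sign can be wrong, even with a common extinction baseline (Proposition 6). In the example, two competitors react only to rare extremes in the number of their shared competitors, and they retain the effect of the last extreme.

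A related class, in which each species has a constant turnover rate, is well behaved at every strength. There the sign is right on all networks if the responses are affine or if the turnover rates are equal (Proposition 7).

## Discussion

Pooling links gives real protection against indirect effects, but the protection is asymmetric. A negative overall effect excludes purely mutualistic dynamics. A positive one excludes purely competitive dynamics only if the network is bipartite, or if more is assumed about the dynamics. Since ELGRIN takes the metanetwork as an input, both of our network conditions can be examined before any occurrence data are collected.

Our counterexamples use extreme rates, and they do not show that reversals are frequent in nature. We have also left out trophic links, sampling error and the misfit of quadratic niches along a gradient.

For model (2), we have not located the first strength at which a reversal occurs. In particular, our results do not decide whether $\theta=1$, the value simulated by Ohlmann et al., gives the right sign on every network. They do show that no proof for that value can extend to all strengths.

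# Appendix S1

We write $v_i=\operatorname{Var}_\pi X_i$. We repeatedly use the fact that the stationary law of a finite chain is continuous in the rates wherever it is unique.

## S.1 From the overall effect to covariances

**Proposition 1 (Reading the sign).** *Let $\pi$ have full support. For both criteria (3), $\beta^*$ exists, is unique and has the sign of $T$. If $T>0$, then*
$$\beta^*\ge\frac1\Delta\log\frac{T}{2\sum_{ij\in E}v_iv_j}.\tag{S.1}$$

*Proof.* By full support, both criteria are strictly concave and tend to $-\infty$ at infinity. Let $F(\beta)$ be the maximum over $\alpha$, and at that maximum let $g_i=(1+e^{-\alpha_i-\beta n_i})^{-1}$. Take $P=Q_{\alpha,\beta}$ for the likelihood and $P=\pi$ for the pseudo-likelihood. The equations for $\alpha$ give $\mathbb E_Pg_i=\mathbb E_PX_i=\mathbb E_\pi X_i$, and hence
$$F'(\beta)=T-\tfrac12\sum_i\operatorname{Cov}_P(g_i,n_i).$$
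Thus $F'(0)=T$, which determines the sign.

For $\beta>0$, each of $g_i$ and $1-g_i$ varies by a factor of at most $e^{\beta\Delta}$. The range of $g_i$ therefore has length at most $e^{\beta\Delta}\min(\mathbb EX_i,1-\mathbb EX_i)\le2e^{\beta\Delta}v_i$. Since $X_j$ is binary, $|\operatorname{Cov}_P(g_i,X_j)|\le2e^{\beta\Delta}v_iv_j$. Now $F'(\beta^*)=0$ gives (S.1). ∎

We also need the standard semigroup formula for covariances. Let $r_k(x)$ be the flip rate of species $k$, let $P_t$ be the semigroup, and put $\nabla_kf(x)=f(x^{k\to1})-f(x^{k\to0})$. Stationarity gives
$$\frac{d}{dt}\mathbb E_\pi[P_tf\,P_tg]=-\sum_k\mathbb E_\pi[r_k\,\nabla_kP_tf\,\nabla_kP_tg].$$
Writing $D_i^k(t,x)=\nabla_kP_tx_i$ and integrating, we obtain
$$\operatorname{Cov}_\pi(X_i,X_j)=\sum_k\int_0^\infty\mathbb E_\pi[r_kD_i^kD_j^k]\,dt.\tag{S.2}$$

## S.2 Arbitrary dynamics

**Proposition 2 (Bipartite networks).** *Mutualistic dynamics give $\beta^*>0$. If $G$ is bipartite, competitive dynamics give $\beta^*<0$. If $G$ is not bipartite, the supremum of $\beta^*$ over competitive dynamics on $G$ is $+\infty$.*

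*Proof.* A mutualistic system is attractive, so $P_t$ preserves increasing functions (Liggett, 1985, Section III.2). All $D_i^k$ are then nonnegative. For a link $ik$, we have $D_k^k(0,x)=1$, and $\partial_tD_i^k(0,x)>0$ for some $x$. By (S.2), every link has positive covariance.

On a bipartite network, replacing $x_i$ by $1-x_i$ on one side turns competition into mutualism. Every link then has negative covariance.

Now suppose that $G$ has a cycle of length $2k+1$. It consists of two paths of length $k$ from a species $o$ to adjacent species $u,w$. Along each path, put $y_i=x_i$ at even distance from the far end and $y_i=1-x_i$ at odd distance. Off the cycle, put $y_i=x_i$. Write $i^-$ for the predecessor of $i$ on its path, and take the following rates, with $\varepsilon\le1/(2N)$.

| Species | $y_i:0\to1$ | $y_i:1\to0$ |
|---|---|---|
| $o$ | $\varepsilon$ | $1/\varepsilon$ |
| interior of a path | $y_{i^-}/\varepsilon$ | $1/\varepsilon$ |
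| $u,w$ | $y_{i^-}/\varepsilon$ | $1$ |
| off the cycle | $0$ | $1$ |

In terms of $x$, colonisation rates are nonincreasing and extinction rates are nondecreasing. The state $y=0$ is accessible from every state, so the stationary law is unique. Balancing the flips of each species gives $\mathbb Ey_u,\mathbb Ey_w\le\varepsilon$, and $\mathbb Ey_i\le\varepsilon^2$ for all other $i$. In particular, $\pi(y=0)\ge1/2$.

Starting from $y=0$, switch on $o$, then the path to $u$, then the path to $w$. Let $s_a$ be the state after $a$ steps. All exit rates are at most $N/\varepsilon$, so the balance equations give
$$\pi(s_1)\ge\varepsilon^2/(2N),\qquad\pi(s_{a+1})\ge\pi(s_a)/N\quad(a\ge1).$$
The flux into $\{y_u=y_w=1\}$ is at least $\pi(s_{2k})/\varepsilon$, and the flux out is $2\mathbb E[y_uy_w]$. Hence $\mathbb E[X_uX_w]\ge\varepsilon N^{-2k}/4$.

Binary variables satisfy $|\operatorname{Cov}(X_i,X_j)|\le\min(v_i,v_j)$. It follows that
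$$T\ge\varepsilon N^{-2k}/4-|E|\varepsilon^2,\qquad\sum_{ij\in E}v_iv_j\le|E|\varepsilon^2.$$
Add $\delta e^{-n_i}$ to every $c_i$ and $\delta e^{n_i}$ to every $\ell_i$. The dynamics is now competitive, with positive rates. Letting $\delta\to0$ and then $\varepsilon\to0$ in (S.1) completes the proof. ∎

## S.3 Pairwise Gibbs distributions

**Definition 1 (Inverted split).** A *split* is a pair of disjoint sets $U,W\subset V$ such that the links between $U$ and $W$ form a connected graph on $U\cup W$. Its *excess* is the number of links within $U$ or within $W$, minus the number between them. It is *inverted* if its excess is positive.

**Proposition 3 (Characterising the networks).** *If $G$ has no inverted split, every distribution (1) gives $\beta^*<0$. Otherwise, the supremum of $\beta^*$ over these distributions is $+\infty$.*

*Proof.* We combine duplicate variables (Lebowitz, 1974) with the coupling of Edwards and Sokal (1988). Let $X,X'$ be independent with law $\pi$, and put $\sigma=X-X'$. Then $2T=\mathbb E\sum_{ij\in E}\sigma_i\sigma_j$.

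Condition on $z=X+X'$, and let $S=\{i:z_i=1\}$. Outside $S$ we have $\sigma=0$. Since $X_iX_j+X_i'X_j'=(z_iz_j+\sigma_i\sigma_j)/2$, the law of $\sigma\in\{\pm1\}^S$ is proportional to
$$\prod_{ij\in E[S]}e^{J_{ij}\sigma_i\sigma_j/2}\ \propto\prod_{ij\in E[S]}\big[e^{J_{ij}}+(1-e^{J_{ij}})\mathbf 1\{\sigma_i\ne\sigma_j\}\big],\tag{S.3}$$
where $E[S]$ is the set of links within $S$. The $h_i$ have disappeared.

Open each link of $E[S]$ with $\sigma_i\ne\sigma_j$ independently, with probability $1-e^{J_{ij}}$. Given the open links, each cluster has two possible sign patterns, which are opposite. By (S.3), these are chosen uniformly and independently across clusters. Links between clusters thus contribute zero on average, and the signs divide each cluster into a split. Therefore
$$T=\tfrac12\,\mathbb E\sum_{\text{clusters}}\text{excess}.$$
Without inverted splits, no term is positive. A cluster consisting of one link has excess $-1$ and occurs with positive probability, so $T<0$.

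Conversely, let $(U,W)$ be inverted. Let $C$ be the set of links between $U$ and $W$, and fix $u\in U$. The distribution proportional to
$$\exp\Big(-m\sum_{ij\in C}\mathbf 1\{x_i=x_j\}-\frac1m\sum_{ij\in E\setminus C}x_ix_j-m\sum_{i\notin U\cup W}x_i+x_u\log\frac{\varepsilon}{1-\varepsilon}\Big)$$
has the form (1). As $m\to\infty$, it converges to the law giving probability $\varepsilon$ to community $U$ and $1-\varepsilon$ to community $W$. In this limit, $T\ge\varepsilon(1-\varepsilon)$ and all $v_i\le\varepsilon$. Apply (S.1) and let $\varepsilon\to0$. ∎

**Proposition 4 (How unequal the strengths must be).** *In (1), let $\kappa=\max_E|J_{ij}|/\min_E|J_{ij}|$. If $\Delta\ge2$ and $\kappa\le(\Delta+1)/(\Delta-1)$, then $\beta^*<0$. For every odd $\Delta\ge9$ and every $\kappa>(\Delta+1)/(\Delta-7)$, there is an example with $\beta^*>0$.*

*Proof.* Under (S.3), put $M_i=\sum_{j\sim i}\sigma_j$ and $\widetilde M_i=\sum_{j\sim i}|J_{ij}|\sigma_j$. For $i\in S$,
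$$\mathbb E[\sigma_iM_i]=-\mathbb E[M_i\tanh(\widetilde M_i/2)].$$
If the two signs occur $a>b$ times among the neighbours of $i$, then $b\le(\Delta-1)/2$, so $a\ge\kappa b$. Hence $M_i\widetilde M_i\ge0$, and every conditional contribution to $T$ is nonpositive. The contribution is negative when $S$ is a single link.

For the example, write $\Delta=2k+1$. Take the complete graph on $U\cup W$, with $|U|=k+2$ and $|W|=k$, and delete a matching of $k$ links between $U$ and $W$. This split has excess 1. With $\tau=2x-1$ and $C$ as above, put
$$H(\tau)=\sum_{ij\in E}\tau_i\tau_j+(\kappa-1)\sum_{ij\in C}\tau_i\tau_j.$$

Start from $\tau=\mathbf 1_U-\mathbf 1_W$ and flip $t$ species, where $1\le t\le k+1$. The first sum equals $\frac12((\sum_i\tau_i)^2-N)$ minus the sum over the deleted matching. It therefore decreases by at most $2+2t\le4t$. At least $kt-t^2/2-t\ge t(k-3)/2$ links of $C$ change from $-1$ to $1$.

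Since $(\kappa-1)(k-3)>4$, the function $H$ strictly increases. As $H$ is even, its only minimisers are $\pm(\mathbf 1_U-\mathbf 1_W)$. For $\pi\propto e^{-mH}$, we get $T\to1/4$ as $m\to\infty$. ∎

## S.4 The colonisation–extinction model

### S.4.1 Weak competition

**Proposition 5 (The right sign on every network).** *In model (2), if $0<\theta\le1/10$, then $\beta^*<0$ for every $G$ and all baselines.*

*Proof.* Fix a species $k$. Write $D_i=D_i^k$, and let $\mu$ be the probability distribution proportional to $r_k\pi$. By (S.2), it is enough to show that
$$\int_0^\infty\mathbb E_\mu\sum_{ij\in E}D_iD_j\,dt<0.\tag{S.4}$$
We follow the spread of a disagreement between two coupled copies, in the spirit of information percolation (Lubetzky and Sly, 2016). The main difficulty is to make the error terms as small as the direct effect when species are rare or slow.

*Step 1: a graphical construction.* Define
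$$\rho_i=e^{-\theta}c_i^0+\ell_i^0,\qquad p_i(1)=e^{-\theta}c_i^0/\rho_i,\qquad p_i(0)=\ell_i^0/\rho_i,$$
$$g=\theta e^\theta,\qquad\nu_i=2p_i(0)p_i(1),\qquad\gamma_i=\frac{g\rho_i}{d_i(\rho_i+\rho_k)},\qquad\mathcal M=\frac1{2\rho_k}\sum_{i\sim k}\nu_i\gamma_i.$$

Species $i$ receives *proposals* at the times of a Poisson process of rate $e^\theta\rho_i$. A proposal has value $s$ with probability $p_i(s)$. Independently, it *consults* each neighbour with probability $1-e^{-\theta/d_i}$. It sets $x_i=s$ unless a consulted neighbour is in state $s$. This produces the rates (2).

A proposal that consults nobody is a *reset*, and resets have rate $\rho_i$. Proposals consulting a given neighbour have rate at most $g\rho_i/d_i$. Those consulting only that neighbour have rate $\rho_i(e^{\theta/d_i}-1)\ge\theta\rho_i/d_i$.

*Step 2: bounding prevalences.* We enclose $\mathbf 1\{X_i=s\}$ between two chains $I^-_{i,s}$ and $I^+_{i,s}$, which start from the same value and use only the proposals of $i$.

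- The upper chain is set to 1 by all proposals of value $s$, and to 0 by resets of value $1-s$.
- The lower chain is set to 1 by resets of value $s$, and to 0 by all proposals of value $1-s$.

Their stationary means are within a factor $e^\theta$ of $p_i(s)$. Different species have independent proposals. So $\pi(x_k=a)$ is within a factor $e^\theta$ of $p_k(a)$ and, for $i\ne k$, $\pi(x_i=s,x_k=a)$ is within a factor $e^{2\theta}$ of $p_i(s)p_k(a)$.

Given $x_k$, the rate $r_k$ varies by a factor of at most $e^\theta$. Thus $\mu(x_i=s)$ is within a factor $e^{4\theta}$ of $p_i(s)$. The mean of a two-state chain stays between its initial and stationary values. Starting from $x\sim\mu$, we therefore have, for all $t$ and $i\ne k$,
$$e^{-4\theta}\nu_i\le\sum_sp_i(s)\,\mathbb EI^\pm_{i,1-s}(t)\le e^{4\theta}\nu_i.\tag{S.5}$$
Call a proposal of value $s$ at $i\ne k$ *admissible* if $I^+_{i,1-s}=1$ just before it.

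*Step 3: generations of disagreements.* Run two copies from $x^{k\to1}$ and $x^{k\to0}$ with the same proposals. Their mean difference at $i$ is $D_i(t,x)$. For $i\ne k$, the chains of Step 2 enclose both copies.

A disagreement keeps its sign while it lasts, and any reset erases it. A new one arises only at a proposal that consults a disagreeing neighbour and whose value differs from the common current state. At $i\ne k$, such a proposal is admissible.

The initial disagreement has generation 0. Give each new one a parent among the consulted disagreements, choosing the initial one whenever possible. A first-generation disagreement is negative, because the proposal is blocked in the copy where $k$ has the proposed value.

Let $f(t,x)$ be the probability that the initial disagreement is still present, so that
$$e^{-e^\theta\rho_kt}\le f\le e^{-\rho_kt}.$$
Let $u_i^{(n)}$ be the contribution of generation $n$ to $D_i$, and put $u=\sum_{n\ge1}u^{(n)}$. Then
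$$\sum_{ij\in E}D_iD_j=f\sum_{i\sim k}u_i^{(1)}+f\sum_{i\sim k}\sum_{n\ge2}u_i^{(n)}+\sum_{ij\in E}u_iu_j.$$
Denote the contributions of these three terms to (S.4) by $A_1,A_2,A_3$.

*Step 4: the direct effect.* A neighbour $i$ of $k$ carries a first-generation disagreement at time $t$ if its last proposal, of value $s$ at time $t'<t$, meets three conditions:

- it consults only $k$;
- $I^-_{i,1-s}=1$ just before $t'$;
- $k$ has received no proposal before $t'$.

By (S.5),
$$-\mathbb E_\mu u_i^{(1)}(t)\ge e^{-4\theta}\nu_i\frac{\theta\rho_i}{d_i}\int_0^te^{-e^\theta\rho_kt'}e^{-e^\theta\rho_i(t-t')}\,dt'.$$
Multiplying by the lower bound on $f$ and integrating gives
$$A_1\le-e^{-7\theta}\mathcal M.$$

*Step 5: indirect effects on the neighbours of $k$.* A *lineage* of length $n$ to $(i,t)$ is a walk $k=i_0,i_1,\dots,i_n=i$ with times $0=t_0<t_1<\dots<t_n<t_{n+1}=t$. For $a\ge1$, a proposal at $(i_a,t_a)$ must consult $i_{a-1}$. For $a\ge0$, species $i_a$ must have no reset during $(t_a,t_{a+1})$. Every disagreement of generation $n$ yields such a lineage, whose proposals outside $k$ are admissible.

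Put $\phi(t)=e^{-\rho_kt}$ and $\psi_i(t)=(g\rho_i/d_i)e^{-\rho_it}$. We compute expected numbers of lineages by inserting their proposals into the Poisson processes and integrating against the rates. This is the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). Along a given walk, the expected number is at most the convolution $(\phi*\psi_{i_1}*\dots*\psi_{i_n})(t)$.

Now require admissibility at the *first* visit to one chosen species $j\ne k$. This condition depends only on $x$, the proposed value and the earlier proposals of $j$. It is independent of the other conditions, so averaging over $\mu$ gains a factor of at most $e^{4\theta}\nu_j$.

If $i_n\sim k$, choose whichever of $i_1,i_n$ has the smaller $\nu$. The factor is then at most $e^{4\theta}\sqrt{\nu_{i_1}\nu_{i_n}}$. Moreover,
$$\int_0^\infty\phi\cdot(\phi*\psi_{i_1}*\dots*\psi_{i_n})\,dt=\frac1{2\rho_k}\prod_{a=1}^n\gamma_{i_a}.$$

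Let $z_i=\sqrt{\nu_i\gamma_i}\,\mathbf 1\{i\sim k\}$ and $B_{ij}=\sqrt{\gamma_i\gamma_j}\,\mathbf 1\{i\sim j\}$. On each link, $B_{ij}\le g/\sqrt{d_id_j}$, so $B$ has operator norm at most $g$. Summing over walks,
$$A_2\le\frac{e^{4\theta}}{2\rho_k}\sum_{n\ge2}z^\top B^{n-1}z\le e^{4\theta}\frac g{1-g}\,\mathcal M.$$

*Step 6: common effects of $k$ on two linked species.* Let $w_i^{(n)}(t,x)$ be the expected number of lineages of length $n$ to $(i,t)$ whose first proposal is admissible. Then
$$|u_i^{(n)}|\le w_i^{(n)},\qquad w_i^{(n+1)}\le\psi_i*\sum_{j\sim i}w_j^{(n)}.$$
Use the norm $\|w\|^2=\mathbb E_\mu\int_0^\infty\sum_id_iw_i^2\,dt$. Since $\int\psi_i=g/d_i$, the inequalities of Young and Cauchy–Schwarz give $\|w^{(n+1)}\|\le g\|w^{(n)}\|$.

The vector $w^{(1)}$ is supported on the neighbours of $k$. There, $w_i^{(1)}\le\phi*\psi_i$ for every $x$, and $\mathbb E_\mu w_i^{(1)}\le e^{4\theta}\nu_i\,\phi*\psi_i$. Hence
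$$\|w^{(1)}\|^2\le e^{4\theta}\sum_{i\sim k}d_i\nu_i\frac{(g\rho_i/d_i)^2}{2\rho_k\rho_i(\rho_k+\rho_i)}=e^{4\theta}g\,\mathcal M.$$
It follows that
$$A_3\le\tfrac12\|u\|^2\le e^{4\theta}\frac g{2(1-g)^2}\,\mathcal M.$$

Thus (S.4) holds whenever
$$e^{11\theta}\Big[\frac g{1-g}+\frac g{2(1-g)^2}\Big]<1.$$
The left-hand side increases on $(0,1/10]$ and is below $0.6$ at $\theta=1/10$. ∎

### S.4.2 Strong competition

**Proposition 6 (One link reverses the sign).** *For every sufficiently large $\theta$, model (2) gives $\beta^*>0$ on some complete bipartite network with one additional link. The extinction baselines can be taken equal.*

*Proof.* *Step 1: an auxiliary chain.* Let $q=70$ and $K=3q$. Species 1 and 2 are linked to each other and to $K$ shared competitors. For now, the shared competitors flip independently at rate 1, and $Z$ counts those present. For $i=1,2$, we have $n_i=Z+X_{3-i}$, and we take
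$$c_i=e^{\gamma(q+1/2-n_i)},\qquad\ell_i=e^{\gamma(n_i-2q-1/2)}.$$
The chain is invariant under $x\mapsto1-x$, so $\mathbb EX_1=\mathbb EX_2=1/2$. With $S=X_1+X_2$,
$$T=\tfrac14-\tfrac12\pi(S=1)+\operatorname{Cov}(S,Z).\tag{S.6}$$

The process $Z$ is reversible with law $b_j=2^{-K}\binom Kj$. Define the resistances
$$R_j=\frac1{(K-j)b_j}=\frac{2^K}{K\binom{K-1}j},\qquad R=\sum_{j=q-1}^{2q-1}R_j.$$
We have $R_j=R_{K-1-j}$, $R_q=R_{q-1}/2$ and $R_{q+1}\ge R_q/2$. Keeping only the terms $j=q-1,q,q+1,2q-2,2q-1$ gives $R\ge\frac52R_{q-1}$.

*Step 2: the limit $\gamma\to\infty$.* Let $h(j)$ be a subsequential limit of $\pi(S=2\mid Z=j)$. We use the balance equations in three ranges.

- If $j\ge2q$, the flux into $\{Z=j,S=2\}$ is bounded and the exit rate diverges. So $h(j)=0$.
- If $j\le q-1$, the rates that increase $S$ diverge and those that decrease it vanish. Balance for $\{Z=j,S=0\}$ and for $\{Z=j,S\le1\}$ gives $h(j)=1$.
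- If $q\le j\le2q-1$, the rates between $S=1$ and $S=2$ vanish. Balance gives $(h(j-1)-h(j))/R_{j-1}=(h(j)-h(j+1))/R_j$.

These equations have the unique solution
$$h(j)-h(j+1)=R_j/R\qquad(q-1\le j\le2q-1).$$

By symmetry, $\pi(S=0\mid Z=j)\to h(K-j)$. The limit of $\pi(S=1\mid Z=j)$ is therefore $1-h(j)-h(K-j)$. This equals $R_{q-1}/R\le2/5$ for $q\le j\le2q$, and zero otherwise.

Next, $2b_j(j-K/2)=1/R_{j-1}-1/R_j$, with $1/R_{-1}=1/R_K=0$. Summation by parts gives
$$\operatorname{Cov}(S,Z)\to2\operatorname{Cov}(h(Z),Z)=\sum_j\frac{h(j+1)-h(j)}{R_j}=-\frac{q+1}R.$$
Finally, $1/R_{q-1}=qb_q\le q(27/32)^q$. Substituting in (S.6),
$$\lim_{\gamma\to\infty}T\ge\frac1{20}-\frac25\,q(q+1)\Big(\frac{27}{32}\Big)^q>0.03.$$

*Step 3: realising the chain in model (2).* Fix any $\theta$ large enough that the auxiliary chain with $\gamma=\theta/(K+1)$ has $T>0$. Add $M$ background species, each linked to all $K$ shared competitors. The network is now complete bipartite, apart from the link $12$.

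Put $a=(2q+\frac12)/(K+1)\in(0,1)$, and give every species the extinction baseline $e^{-\theta a}$. Give species 1 and 2 the colonisation baseline $e^{\gamma(q+1/2)}$. Their rates (2) are then exactly those of Step 1. Give the shared competitors the colonisation baseline $e^{\theta a}$.

Freeze $\lfloor aM\rfloor$ background species as present and the others as absent. As $M\to\infty$, each shared competitor has $n_i/d_i\to a$, so both its rates tend to 1. We can therefore fix $M$ so that $T>0$ for the frozen system.

Now release the background species, with colonisation baseline $\Lambda$ for those frozen as present and $1/\Lambda$ for the others. As $\Lambda\to\infty$, they take their frozen values with probability tending to 1. Their links then contribute $o(1)$ to $T$. The rates of the other species do not depend on $\Lambda$, so any limit of their joint law is stationary for the frozen system. Hence $T>0$ for large $\Lambda$. ∎

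## S.5 Dynamics with constant turnover

**Proposition 7 (Two cases valid at every strength).** *Let $c_i=\rho_if_i(n_i)$ and $\ell_i=\rho_i(1-f_i(n_i))$, where $\rho_i>0$ and $f_i:\{0,\dots,d_i\}\to(0,1)$ is strictly decreasing. If the $\rho_i$ are equal, or if the $f_i$ are affine, then $\beta^*<0$ on every network.*

*Proof.* Stationarity gives $\mathbb EX_i=\mathbb Ef_i(n_i)$. If the $\rho_i$ are equal, stationarity of $\sum_{ij\in E}X_iX_j$ also gives $\sum_i\mathbb E[(f_i(n_i)-X_i)n_i]=0$. Thus
$$2T=\sum_i\operatorname{Cov}(f_i(n_i),n_i)<0.$$

Suppose instead that $f_i$ has slope $-a_i$. Since $f_i$ takes values in $(0,1)$, we have $a_id_i<1$. Run the stationary process on the whole time axis, and denote centred variables by tildes. Define
$$Y_i(t)=-a_i\rho_i\int_{-\infty}^te^{-\rho_i(t-s)}\,\tilde n_i(s)\,ds.$$
Then $Y_i'=-\rho_i(Y_i+a_i\tilde n_i)$, so $Y_i$ is not identically zero. Stationarity of $Y_i^2$ gives $\mathbb E[Y_i\tilde n_i]=-\mathbb EY_i^2/a_i$.

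Let $N_i$ be the martingale part of $X_i$. We have
$$\tilde X_i(t)-Y_i(t)=\int_{-\infty}^te^{-\rho_i(t-s)}\,dN_i(s).$$
Distinct species never jump together, so these integrals are uncorrelated. Expanding $\sum_{ij\in E}\mathbb E[(\tilde X_i-Y_i)(\tilde X_j-Y_j)]=0$ gives
$$T=-\sum_i\frac{\mathbb EY_i^2}{a_i}-\sum_{ij\in E}\mathbb E[Y_iY_j]\le-\sum_i\Big(\frac1{a_i}-\frac{d_i}2\Big)\mathbb EY_i^2<0.\qquad∎$$
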